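# Lot-sizing with Start-up Times and Stationary Costs: Rounding the Master with a Little Overtime

Claude

*Autonomous unpublished manuscript*

**Abstract**

Column generation gives good bounds for multi-item lot-sizing with continuous set-ups and start-ups, but little is known about its worst case. We study the single-machine model with arbitrary demands, stationary item-dependent costs and capacities, and start-up times of at most a fixed number of periods. We add to the Dantzig-Wolfe master one multi-item inequality for each item and interval of periods. The resulting bound $Z$ is computable in polynomial time. For every $m$, we round the fractional solution into a schedule that uses one extra shift every $m$ periods, and at most $\kappa(m)$ extra shifts at the outset. Its cost is at most $\kappa(m)(Z+H)$, where $H$ is the cost of holding the total demand for one period. The polynomial $\kappa$ does not depend on the number of items, the horizon or the costs. If holding a unit for one period costs no more than making it or buying it, then $H\le Z$ and the guarantee is a constant factor. Without overtime, no polynomial algorithm has such a guarantee unless P = NP. With intervals of bounded length only, the gap can grow as the square root of the horizon, even with overtime.

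---

A plant makes many products on one line. Every change of product costs money and capacity, which favours long runs. During a long run, however, all other products must be supplied from stock. Vanderbeck (1998) solved this planning problem by column generation, with bounds that were on average within about 2% of the optimum on his test problems. He observed that his relaxation is not exact and suggested looking for further cuts that involve several items. We ask which cuts make the relaxation reliable on every instance, however many items and periods there are.

Item $i\in\{1,\dots,n\}$ has demand $d^i_t\ge0$ in period $t\in\{1,\dots,T\}$. Its other data are *stationary*: a capacity $C^i>0$, a capacity loss $L^i\ge 0$ per start-up, and non-negative production, holding, set-up and start-up costs $p^i,h^i,f^i,g^i$. Initial stock can be bought at unit cost $h^i_0\ge0$.

A *plan* $q\in Q^i$ consists of set-ups $y_t\in\{0,1\}$, productions $x_t\ge0$ and stocks $s_t\ge0$, with $s_{t-1}+x_t=d^i_t+s_t$ and $s_T=0$. A *run* is a maximal interval of periods with $y_t=1$. Production takes place only in runs. Each period of a run offers capacity $C^i$, but the first $L^i$ units of capacity of the run are lost. The cost of the plan is
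$$c^i_q=h_0^is_0+\sum_{t=1}^T(p^ix_t+h^is_t+f^iy_t)+g^i\cdot(\text{number of runs}).$$
The problem is to choose one plan per item, with at most one item set up in each period, at minimum total cost $OPT$. We assume that $L^i\le kC^i$ for a fixed integer $k\ge1$. The case $k=1$ is Vanderbeck's model $LCST$. Larger values allow start-ups of several periods, which he proposed for further study.

Our relaxation is the *master with interval inequalities*:

$$[MI]\qquad Z=\min\ \sum_i\sum_{q\in Q^i}c^i_q\lambda^i_q$$
s.t.
$$\sum_{q\in Q^i}\Big(\max_{t\in I}y^q_t\Big)\lambda^i_q+\sum_{j\ne i}\sum_{q\in Q^j}\Big(\min_{t\in I}y^q_t\Big)\lambda^j_q\le1\qquad\forall i,\ \forall\text{ intervals }I\tag{1}$$
$$\sum_{q\in Q^i}\lambda^i_q=1,\qquad\lambda^i\ge0\qquad\forall i.$$

Inequality (1) says that if item $i$ is set up somewhere in $I$, no other item is set up throughout $I$. For $|I|=1$ it is the single-mode constraint. For $|I|=2$ it is the cut of Constantino (1995) that Vanderbeck used.

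We show that a solution of $MI$ can be rounded at a cost of $O(Z+H)$, where
$$H=\sum_i h^i\sum_t d^i_t,$$
using any fixed fraction of overtime and a constant number of extra shifts at the outset (Theorem 4). The initial shifts are unnecessary if the cost is compared with $OPT+H$ (Corollary 8). We first review related work, and then show that long intervals and overtime are both needed.

## 1 Literature

Work on single-mode lot-sizing has concentrated on complexity, formulations and computation; see Salomon *et al* (1991), Constantino (1995) and Vanderbeck (1998). Gicquel and Minoux (2014) give multi-item cuts for a discrete model with sequence-dependent costs. Levi *et al* (2008) and Li (2017) obtain constant-factor approximations for capacitated multi-item lot-sizing, but there all items share one joint set-up and there are no start-ups. We know of no earlier guarantee independent of $n$ and $T$, with or without overtime, for the model considered here.

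The idea behind (1) comes from non-preemptive scheduling. Bansal *et al* (2007) strengthen a time-indexed program with constraints of this kind. They obtain constant-factor approximations for weighted flow time, and for its broadcast version, on a machine that is faster by a constant factor. Cohen-Addad *et al* (2014) use such constraints for speed scaling. Im *et al* (2015) reduce the speed to $1+\varepsilon$ for weighted flow time, in quasi-polynomial time. In these problems the job lengths are given. In ours, the number and lengths of the runs are decisions, and a run may serve demands as they fall due. Since runs may also be split, our result does not imply theirs.

With unlimited capacities and holding costs only, our problem is essentially broadcast scheduling with time reversed. For that problem, Bansal *et al* (2005) give a constant factor at speed $1+\varepsilon$. Bansal *et al* (2008, 2014) cut the fractional schedule of each page into short stretches and round these jointly. We borrow this idea in Section 4.1. We also use quantiles in the manner of Lin and Vitter (1992), and the rounding principle of Beck and Fiala (1981) and Karp *et al* (1987). Our contribution is the treatment of capacities, of long runs, and of set-ups that are maintained to avoid a start-up.

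## 2 Modelling Issues

A calendar with *overtime rate* $1/m$ has two *shifts* in every period whose index is a multiple of $m$, and one shift in the others. A *lead-in* is a number of further shifts at the beginning of period 1. Shifts take the place of periods in the definitions of set-ups, runs and capacities. Demands and holding costs are still accounted for at the end of each period. The values $Z\le OPT$ always refer to the calendar without overtime.

The term $H$ is the cost of producing everything one period early. Every unit is either made or bought, so $H\le Z$ whenever $h^i\le\min\{p^i,h^i_0\}$ for all $i$.

Suppose that (1) is imposed only for $|I|\le P$, where $2\le P\le T/2$ and $T$ is even. Take two items with $C^i=1$ and $L^i=p^i=f^i=0$.

- Item 1 has demand $T/2$ in period $T$, with $h^1=0$, $g^1=PT$ and $h^1_0=T$.
- Item 2 has demand $1/T$ in each period, with $h^2=T$ and $g^2=h^2_0=0$.

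Let item 1 occupy either half of the horizon, each with weight $1/2$. Let item 2 be set up every $2P$ periods, with equal weights on the $2P$ phases. This satisfies the imposed inequalities and costs at most $3PT$, while $H=T$.

Now take a schedule with overtime rate $1/m$, $m\ge1$, and a lead-in of at most $T/8$. If it buys $T/8$ units of item 1, it pays $T^2/8$. Otherwise, item 1 occupies at least $T/4$ shifts after the lead-in. A run with $l$ such shifts covers at least $l/2-1$ whole periods, lead-in aside. In the $j$-th of these, the demand for item 2 has been held for at least $j-1$ periods. The run therefore causes a cost of at least $PT+\max\{l-4,0\}^2/8=\Omega(l\sqrt{PT})$. Summing over the runs gives the following.

**Proposition 1** *If (1) is imposed only on intervals of at most $P$ periods, the best schedule can cost $\Omega(\sqrt{T/P})$ times the sum of the bound and $H$. This holds with two items, two shifts in every period and a lead-in of $T/8$.*

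The case $P=2$ is the master with Constantino's cuts.

## 3 Complexity Issues

Salomon *et al* (1991) asserted that feasibility is NP-complete when each start-up takes one period. Vanderbeck (1998) noted that their proof is flawed and listed the question as open. Related hardness results have appeared since (Brüggemann and Jahnke, 2000). We give a short proof of the version that we need.

**Proposition 2** *Deciding whether all demands can be met without initial stock is NP-complete, even if $C^i=L^i=1$ for all $i$. Hence, unless P = NP, no polynomial algorithm without overtime guarantees a cost within any finite factor of $OPT+H$.*

Membership in NP is clear. For hardness, consider INTERVAL PACKING. We are given $n$ intervals $[a_j,b_j)$ with endpoints in $\{1,\dots,2n\}$ and positive integer weights $w_j$, and positive integers $U$ and $n'$. The question is whether $n'$ of the intervals have total weight at most $U$ at every point. This is strongly NP-complete (Chrobak *et al*, 2012). Multiply $U$ and the weights by $n+1$, let $F=\max_jw_j$, and put
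$$t_l=lF+2\,|\{j:a_j\le l\}|+\sum_{j:\,b_j\le l}(w_j+1)+U,\qquad T=t_{2n}.$$
Item $j$ has demand 1 in period $t_{a_j}-F$ and demand $w_j$ in period $t_{b_j}$. For each $l$, a filler item has demand $F-1$ in period $t_l$. A last item has demand $U+n'-1$ in period $T$.

Given a packing $S$ of $n'$ intervals, use a single run for each $j\in S$ and a separate run for every other demand. The work due by $t_l$ is at most $t_l$, and the work due by $t_l-F$ is at most $t_l-F$. Sequencing the runs by deadline is therefore feasible.

Conversely, take a feasible schedule and let $S$ be the set of items $j$ with a single run. Counting all periods gives $|S|\ge n'$. If $j\in S$ and $a_j\le l<b_j$, the run of $j$ has lasted two periods by $t_l-F$. It either ends by $t_l$ or covers $F$ more periods, so it uses at least $w_j+2$ of the first $t_l$ periods. Counting those periods shows that these items have total weight at most $U+n$, and hence at most $U$ by divisibility. The second statement follows by taking $h^i_0=1$ and all other costs zero.

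The relaxation, in contrast, is easy. For fixed set-ups, the best production levels of an item form an extreme network flow. The stock therefore vanishes between any two productions that lie strictly between their bounds, a positive initial stock counting as one (Florian and Klein, 1971). The capacity of a period is $0$, $C^i$ or a single intermediate value $\tilde C^i$. Hence we may assume that each cumulative supply $s_0+x_1+\dots+x_t$ lies in
$$\Big\{\textstyle\sum_{\tau\le t'}d^i_\tau+aC^i+b\tilde C^i:\ 0\le t'\le T,\ \ a,b\in\{-T,\dots,T\}\Big\}.\tag{2}$$
Such plans are paths in an acyclic network whose nodes record $t$, the cumulative supply, $y_t$ and the time at which $y$ last changed. For an interval ending at $t$, the coefficients in (1) are determined by the node visited at $t$. So $MI$ is a flow problem with side constraints, of polynomial size. Decomposing the flows into paths, we obtain the following.

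**Proposition 3** *An optimal solution of $MI$ with polynomially many plans can be computed in polynomial time.*

## 4 Solution Approach

This section and the next prove our main result.

**Theorem 4** *For each fixed $k$ there is a polynomial $\kappa$ with the following property. Given an integer $m\ge1$ and an instance with stationary costs, capacities and start-up times $L^i\le kC^i$, one can compute a schedule with overtime rate $1/m$, lead-in at most $\kappa(m)$ and cost at most $\kappa(m)(Z+H)$. The algorithm is deterministic, and its running time is polynomial in $m$ and the input size.*

We divide the demand of each item into *tasks*. For each task, the fractional solution supplies a random packing into lots with time windows. The expected workload barely exceeds the capacity, and no task has much influence on it. We can then select one outcome per task and sequence the lots.

Start-up costs create two difficulties. A long run may be broken into only a bounded number of separate runs (Section 4.3). Moreover, an item that almost surely holds the machine over a long interval may be interrupted only a bounded number of times there (Section 4.4).

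Let $\varepsilon=1/(Km)$, where $K$ is a sufficiently large integer depending only on $k$. Put
$$N=\varepsilon^{-1},\qquad\delta=\varepsilon^5,\qquad\eta=\varepsilon^6,\qquad\Lambda=\varepsilon^{-5},\qquad R=\varepsilon^{-6}.$$
The constants in $O(\cdot)$ depend on $k$ but not on $K$ or $m$. We write $A\lesssim B$ for $A\le\varepsilon^{-O(1)}B$. The following known tool is used twice.

**Proposition 5** *Consider finitely many choices, each with a probability distribution on a list of options. Each option has a cost and a non-negative vector whose entries sum to at most $\Delta$. One can select in polynomial time one option per choice, so that the total cost is at most its expectation and each entry of the total vector is at most its expectation plus $2\Delta$.*

Indeed, minimise the cost over fractional selections, with each entry bounded by its expectation. Take an optimal vertex and fix its integer variables. If $\phi>0$ variables are fractional, they belong to at most $\phi/2$ choices, so at least $\phi/2$ entry constraints are present. In one of these, the coefficients of the fractional variables sum to at most $2\Delta$. Drop that constraint, which can never be violated by more than $2\Delta$, and repeat.

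### 4.1 Decomposition of time and demand

Scale each item so that $C^i=1$, and write $\ell\le k$ for its start-up time. We omit item indices when no confusion can arise. Append empty periods so that $\Lambda$ divides $T$. Then **reverse time**. A demand is now *released* in its period, must be produced then or later, and pays $h$ per unit for each period of waiting.

The horizon $[0,T)$ is divided into *buckets* of $\Lambda$ periods, which we identify with their starting times. With overtime, each bucket has exactly $(1+1/m)\Lambda$ shifts. An interval is *dyadic* if it has the form $[jw,(j+1)w)$, with $j$ an integer and $w\in\{\Lambda,2\Lambda,4\Lambda,\dots\}$. For $W=[t,t+w)$ we write $W^+=[t-w,t+w)$.

We view an optimal $\lambda^i$ as a random plan. The demand of the item is a real interval of *units* $u$, ordered by release. Each plan serves the units in this order, the bought ones coming last. We lay out its production in continuous time, at rate at most 1 and outside the start-up times. Intervals of units are closed on the left and open on the right. The "last unit" of an interval means any unit close enough to its right end. An item is *absent* from a time interval if it is not set up anywhere in it.

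Let $r(u)$ be the bucket in which $u$ is released. Let $\tau(u)$ be the random bucket in which it is produced, with $\tau(u)=\infty$ if it is bought. Put
$$\omega(u)=\Lambda+\min\{\tau(u),T\}-r(u).$$
This exceeds the holding time of $u$ by at most $2\Lambda$. If $u$ is not produced before time $t\le T$, then $\omega(u)\ge t-r(u)$.

We buy the units with $\Pr(\tau(u)=\infty)>\eta$. Including their holding, this costs at most $Z/\eta$. From now on we consider only the other units, and only items that have some. With probability at least $1-\eta$, a plan produces all these units. Let $\nu$ be the expected number of runs of the item and $Y$ its expected set-up time. Then $Y\ge\nu\ge1/2$, and the volume to be produced is at most $2Y$. Also,
$$\Psi:=\sum_ih^i\int \mathrm E\,\omega(u)\,du\ \le\ Z+2\Lambda H.\tag{3}$$

Let $a(u)$ and $b(u)$ be the first buckets with $\Pr(\tau(u)>a(u))\le\delta$ and $\Pr(\tau(u)>b(u))\le\eta$. Both are non-decreasing in $u$, and
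$$r(u)\le a(u)\le b(u)\le r(u)+\mathrm E\,\omega(u)/\eta,\qquad\Pr(\tau(u)\ge a(u))>\delta.\tag{4}$$
A unit is *punctual* in a plan if $\tau(u)\le a(u)$.

**Blocks.** For each item, partition the buckets greedily into maximal intervals inside which its set-up status changes at most $\eta$ times in expectation. These are its *regular blocks*. A bucket that violates the condition by itself forms an *irregular block*. Two consecutive blocks together hold more than $\eta$ expected changes, so there are $\lesssim\nu$ blocks.

A regular block $J$ is *owned* by the item if the item is set up throughout $J$ with probability at least $1-2\delta$. It is then *foreign* to the other items. An owned block is *open* if the owner is absent from it with probability at least $\eta$, and *sealed* otherwise. The owner of a sealed block is set up throughout it with probability at least $1-2\eta$. By (1), owned blocks are pairwise disjoint, and for an item to which $J$ is foreign,
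$$\Pr(\text{the item is set up somewhere in }J)\le\begin{cases}2\delta&\text{always,}\\2\eta&\text{if $J$ is sealed.}\end{cases}\tag{5}$$
Let $S_J\le2\delta|J|$ be the expected time in $J$ during which the owner is not set up. It bounds the total expected set-up time of the other items in $J$.

**Groups.** The first unit is a *leader*. After a leader $u$, the next leader is the first unit $u'$ with $r(u')>a(u)$. The units from $u$ up to the next leader form a *group*, with *centre* $c=a(u)$. Every unit $u''$ of the group satisfies
$$r(u'')\le c\le a(u'').\tag{6}$$
The *span* of the group consists of the buckets from $r(u)$ to $a(\text{last unit})$. Each bucket lies in at most two spans of the item.

A group is *inner* if its span lies in a regular block of its item, and *outer* otherwise. In the first case the block is owned, because the leader is produced in it with probability at least $1-\delta$ and the set-up status is constant with probability at least $1-\eta$. In the second case the span contains the last bucket of a block. So there are $\lesssim\nu$ outer groups.

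**Segments.** The leaders and the units at integer positions are called *candidates*. Let $y(B)$ be the set-up time of a plan in bucket $B$. The plan produces in $B$ at most $y(B)$ units at integer positions and at most one punctual leader. Hence it produces there at most $2y(B)$ punctual candidates. In particular, the item has at most $4Y$ candidates.

Divide the candidates of each item into consecutive sets of $N$, ignoring a remainder. We select one *cut* from each set by Proposition 5, starting from uniform distributions. The vector of candidate $u$ has the entries $\Pr(u\text{ is punctual},\ \tau(u)=B)$, so $\Delta=1$. For every bucket $B$, summing over all items,
$$\sum_{\text{cuts }u}\Pr(u\text{ is punctual},\ \tau(u)=B)\le2\Lambda/N+2=O(\varepsilon\Lambda).\tag{7}$$
The cuts divide the units into *segments*. A segment contains at most $2N$ candidates, so it has volume at most $3N$ and meets at most $3N$ groups.

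**Chunks.** Call a unit a *break* of a plan if it is the first unit produced by a run. Divide each outer group greedily into maximal *parts* whose interiors hold at most $\eta$ expected breaks. There are $\lesssim\nu$ parts. Each is produced by a single run with probability at least $1-2\eta$.

If the segments contained in a part have total volume at least $R^2\Lambda$, their union is a *chunk*. All other segments are *free*. Each part meets $\lesssim1$ free segments. Each chunk is divided into $R^2$ consecutive *slices* of equal volume. The *tasks* are the free segments and the slices. Thus an item has $\lesssim Y$ tasks, of which $\lesssim\nu$ meet an outer group.

When a plan produces a chunk in a single run, the *hull* of the chunk is the time interval $[\alpha,\theta)$ from the start to the end of its production. Otherwise the hull is empty. The hulls of a plan are disjoint. They contain no start-up time and no production of other units.

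A *lot* is a set of units of one item, together with a dyadic *window* $W$ that starts no earlier than $r(u)$ for each of these units. A lot of volume $v>0$ has *size* $\lceil v+\ell\rceil$, and that many consecutive shifts suffice to produce it. Its *density* is its size divided by $|W|$ on $W$, and zero elsewhere.

### 4.2 Lots for the free segments

Fix a free segment $\sigma$. Let $E'_\sigma$ be the event that the first unit of $\sigma$ is punctual, and so is the last unit of $\sigma\cap G$ for every group $G$ that meets $\sigma$. For a foreign block $J$, let $\pi_{\sigma J}\le2\delta$ be the probability that $E'_\sigma$ holds and some unit of $\sigma$ is produced in $J$.

For each such group and each side of its centre $c$, form a *pool* as follows. Take the foreign blocks lying wholly on that side of bucket $c$, nearest first, until their values $\pi_{\sigma J}$ sum to at least $\varepsilon^2$ or none is left. The sum is at most $2\varepsilon^2$. Let $E_\sigma$ be the event that $E'_\sigma$ holds and that no unit of $\sigma$ is produced in a pool, or in a foreign block containing one of the centres. It fails with probability at most
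$$(3N+1)\delta+3N(4\varepsilon^2+2\delta)=O(\varepsilon).$$

Draw a plan conditionally on $E_\sigma$. For each group $G$ and each side of its centre, proceed in two steps.

1. The units of $\sigma\cap G$ produced in foreign blocks on that side, if any, form a *guest* lot. They are produced beyond the pool, so the pool has sum at least $\varepsilon^2$. Draw $J$ from the pool with probability proportional to $\pi_{\sigma J}$. The window of the lot is a uniformly drawn bucket of $J$.
2. If the other units of $\sigma\cap G$ on that side occupy more than $\varepsilon^{-3}$ buckets, draw uniformly one of the $\varepsilon^{-3}$ occupied buckets nearest to the centre. Move to it the units that lie beyond these buckets.

The remaining units of $\sigma$ that now share a bucket form an *ordinary* lot, with this bucket as window. Altogether, $\sigma$ has $O(\varepsilon^{-4})$ lots, of total size $O(\varepsilon^{-4})$.

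Units move only towards their centre. By (6), the window of $u$ is therefore a bucket between $r(u)$ and $\max\{\tau(u),a(u)\}$. For a guest lot, the whole block $J$ lies in this range. Units of an inner group stay in its span.

We now bound the workload in a bucket $B$. Fix a plan. Let $x$ be its production of free segments in $B$, and $z$ the length of its hulls within $B$. Consider the free segments $\sigma$ with production in $B$ for which $E_\sigma$ holds. All but the first begin with a punctual cut produced in $B$. Before any move, their sizes in $B$ thus sum to at most $\lceil x+\ell\rceil$, read as 0 if $x=0$, plus $k+1$ for each such cut.

If the item is set up in neither the first nor the last period of $B$, then $z=0$ and $\lceil x+\ell\rceil\le y(B)$. Otherwise $\lceil x+\ell\rceil+z\le y(B)+k+1$. The expected number of items in the second case is at most 2. Step 2 adds at most $3N\cdot\varepsilon^3\cdot3N=9\varepsilon$ in expectation to a lot of size at least 1. Conditioning on $E_\sigma$ costs a factor $1+O(\varepsilon)$. Summing over items and using (7), we get
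$$\mathrm E(\text{size of ordinary lots in }B)+\mathrm E(\text{length of hulls within }B)\le(1+O(\varepsilon))\Lambda.\tag{8}$$

Similarly, at most $3y(B)$ segments satisfying $E'_\sigma$ have production in $B$. Hence $\sum_\sigma\pi_{\sigma J}\le3S_J$. Segment $\sigma$ sends to $J$ at most $3N\pi_{\sigma J}/\varepsilon^2$ guest lots in expectation, each of size $O(N)$. The guest lots in $J$ thus have expected total size $O(\varepsilon^{-4}S_J)$, and expected density $O(\varepsilon^{-4}\delta)=O(\varepsilon)$.

### 4.3 Lots for the slices

Each slice forms one lot. Fix a chunk of volume $V$, with first unit $u_0$, and let $r^*$ be the release bucket of its last unit. By (6), $r^*\le a(u_0)$. Put $v=V/R^2\ge\Lambda$ and $e=b(u_0)+\Lambda+V$. Let $w$ be the dyadic length in $(V/(2R),V/R]$.

Let $F$ be the event that the hull $[\alpha,\theta)$ is non-empty, that $\tau(u_0)\le b(u_0)$, and that the item is absent from the sealed foreign block containing time $e$, if there is one. By (5), $\Pr(F)\ge1-5\eta$. On $F$, put
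$$\beta=\min\{\theta-V,\ \max\{\alpha,r^*\}\}.$$
Then $[\beta,\beta+V)$ lies in the hull, and $\beta+V\le e$. Moreover, $r(u_0+\xi)\le\beta+\xi$ for $0\le\xi<V$. This is clear if $\beta\ge r^*$. Otherwise $\beta=\theta-V$, and the plan produces this unit by time $\beta+\xi$.

Call a dyadic interval $W$ of length $w$ *admissible* if $W^+\subseteq(\beta,\beta+V)$. There are at least $V/w-3\ge R/2$ of them. The window of the $j$-th slice is drawn as follows.

- If $jv\le V-3w$, condition on $F$ and on the item being absent from the foreign block, if any, that contains the release of the last unit of the slice. This event has probability $1-O(\varepsilon)$. Take the first dyadic interval of length $w$ that starts at or after $\beta+jv+w$. It is admissible.
- If $jv>V-3w$, condition on the event $F^*$ that $F$ holds, that $\alpha\ge r^*$, and that the item is absent from the foreign block containing $r^*$, if any. Then $\beta\ge r^*$. Take a uniformly drawn admissible interval.

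We claim that $\Pr(F^*)\ge\delta/2$. If no foreign block contains $r^*$, then (4) gives $\Pr(F^*)\ge\delta-5\eta$. If one does, then with probability at least $1-2\delta-5\eta$ the event $F$ holds and the item is absent from that block. The run then contains a time at or after $r^*$ but avoids the block, so $\alpha\ge r^*$. This proves the claim.

On $F^*$ we have $\omega(u_0+\xi)\ge\xi$. Integrating over the chunk gives
$$V^2\lesssim\int_{\text{chunk}}\mathrm E\,\omega(u)\,du.\tag{9}$$

For a fixed plan, the first rule assigns at most $w/v+1$ slices to any window, of total size at most $(1+O(\varepsilon))w$. The slices under the second rule have total size $O(w)$ and are spread over at least $R/2$ windows. Allowing for the conditioning, they add a density $O(1/(R\delta))=O(\varepsilon)$ within the hull. So the expected density of the slices on a bucket is at most $1+O(\varepsilon)$ times the probability that the hull contains the bucket. With (8) and the bound for guest lots, this yields the following.

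**Observation 6** *The expected total density of all lots is at most $1+O(\varepsilon)$ on every bucket.*

### 4.4 Lots in the owned blocks

A *visitor* of an owned block $J$ is a lot of another item whose window lies in $J$. It is a guest lot or a slice. By Sections 4.2 and 4.3, the visitors of $J$ have expected total size $O(\varepsilon^{-4}S_J)$.

For every unit $u$ of a visitor, $J$ starts no earlier than $r(u)$. We have seen this for guest lots. For a slice, the item is set up somewhere in $J$, so $J$ is not the block from which it was required to be absent. For the same reason, a sealed block visited by a slice does not contain $e$, and hence ends by time $e$.

**Sealed blocks.** We gather the small visitors at a place where they do little harm to the owner. Suppose that $S_J>1$, and let $w_J$ be the dyadic length in $[S_J/\delta,2S_J/\delta)$.

Call a maximal interval of $J$ from which the owner is absent a *gap*. Since $J$ is regular and sealed, the expected number of gaps is at most $2\eta$. Gaps shorter than $6w_J$ therefore have expected total length at most $12\eta w_J\le S_J/2$. The other gaps have expected total length at least $S_J/2$. The first half of each of them contains $W^+$ for some dyadic $W$ of length $w_J$.

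Among the dyadic $W$ of length $w_J$ with $W^+\subseteq J$, let $W_J$ minimise the volume of the owner's units with $r(u)\in W^+$. Call this volume $\mu_J$. If $r(u)$ lies in the first half of a gap, then $\omega(u)$ is at least half the length of the gap. Integrating over the owner's units,
$$\int_{r(u)\in J}\mathrm E\,\omega(u)\,du\ \ge\ \mu_JS_J/4\ \ge\ \delta\mu_Jw_J/8.\tag{10}$$

We *redirect* every visitor of size at most $\varepsilon w_J$ by giving it the window $W_J$. This adds an expected density $O(\varepsilon^{-4}S_J/w_J)=O(\varepsilon)$. If $S_J\le1$, we redirect nothing. In both cases, the expected number of visitors that are not redirected is $\lesssim1$.

**Open blocks.** If a lot of the owner has its window in an open block $J$, we split it into the units released before $J$ and those released in $J$. Only one task can have units of both kinds, and each bucket of $J$ lies in at most one of its windows. So the density grows by at most $(k+1)/\Lambda$. Observation 6 remains valid after both modifications.

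A lot is *resident* in an owned block $J$ if it belongs to the owner, its window lies in $J$, and all its units are released in $J$. If a task meets only inner groups, all its lots are resident. Hence each item has $\lesssim\nu$ lots that are not resident, whatever the outcome of the draws.

A lot *protrudes* from $J$ if its window starts in $J$ but is not contained in $J$. It is then a slice of density at least $1/R$ whose window contains the last bucket of $J$. By Observation 6, the expected number of such lots is at most $2R$. Let $n_J$ count the protruding lots and, if $J$ is sealed, the visitors that are not redirected. We have shown that
$$\mathrm E\,n_J\lesssim1.\tag{11}$$

### 4.5 Selecting and sequencing the lots

Apply Proposition 5 with one choice per task. The options are the outcomes of the construction above. Only marginal distributions were used, so for a given plan all the draws of a task can be driven by one uniform random number. Each task then has polynomially many options.

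The vector of an option has one entry for each dyadic $I\subseteq[0,T)$, namely the total size of its lots with windows in $I$, divided by $|I|$. The entries sum to at most twice the sum of the densities of its lots. This sum is $O(\varepsilon^{-4}/\Lambda)=O(\varepsilon)$ for a free segment. It is also $O(\varepsilon)$ for a slice, whether redirected or not. The costs of the options are specified in Section 5. By Observation 6, for $K$ large enough, the selected lots satisfy
$$\text{total size of the lots with windows in }I\ \le\ (1+O(\varepsilon))|I|\ \le\ (1+1/m)|I|\tag{12}$$
for every dyadic $I$.

Order the lots by the start of their windows. Break ties so that the lots redirected to the same $W_J$ are consecutive. Give each lot as many consecutive shifts as its size, as early as its predecessor and the start of its window allow.

Call the maximal selected windows *bins*. They are disjoint, and every lot ends within the bin containing its window. To see this, argue by induction over the bins. Take the last lot of a bin that begins exactly at the start $t$ of its window; the first lot of the bin is one such. From this lot on, the lots of the bin follow without idle shifts, and their windows lie between $t$ and the end of the bin. Applying (12) to the maximal dyadic subintervals of this range shows that they fit.

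Next, take an open block $J$. The lots whose windows start in $J$ occupy a stretch of shifts, and the idle shifts of this stretch all lie in $J$. Call such a lot *early* if it is neither resident nor protruding. It is then a visitor, or a lot of the owner released before $J$. Pack the early lots at the front of the stretch and the others at the back, keeping the order within each class. Early lots can only advance, and they do not begin before $J$. The others can only be delayed, and only to the end of the stretch. The stretch ends within $J$ or within the bin containing the last bucket of $J$.

Let $t(u)$ be the end of the window of $u$, except that $t(u)$ is the end of $J$ if the lot of $u$ is resident in an open block $J$. We have established the following.

**Proposition 7** *No unit $u$ is produced before bucket $r(u)$. It is produced by time $t(u)$, or else by the end of a bin that contains the bucket ending at $t(u)$.*

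Suppose that a lot resident in $J$ directly follows, in the final order, a lot of the same item whose window starts in $J$. We then keep the machine set up through any idle shifts between them. Merging runs never reduces their capacity.

Finally, delay the whole schedule by one bucket. Every unit is now produced after its release, and the appended periods are unused. The bucket that leaves the horizon becomes a lead-in of at most $2\Lambda$ shifts. Restoring the direction of time gives a feasible schedule.

## 5 Worst-case Results

For a dyadic interval $W$ ending at time $t_W$, define
$$\Phi(W)=\sum_ih^i\int_{r(u)\in W^+}(t_W-r(u))\,du.$$
The cost used for the selection in Section 4.5 is
$$\Gamma=2\sum_ih^i\int(t(u)-r(u))\,du+\sum_{\substack{\text{slices not}\\\text{redirected}}}\Phi(\text{window})+\sum_{J\text{ owned}}g^{\text{owner}(J)}n_J.\tag{13}$$
It is a sum of terms that each depend on the option of a single task. We first show that $\mathrm E\,\Gamma\lesssim Z+H$.

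Consider the first term. If $u$ is in a lot resident in an open block, the owner is absent from the block with probability at least $\eta$, so $t(u)-r(u)\le\mathrm E\,\omega(u)/\eta$. Any other unit of a free segment has $t(u)\le\max\{\tau(u),a(u)\}+\Lambda$, where the plan is conditioned on an event of probability at least $1/2$. Any other unit of a slice has $t(u)\le e\le b(u)+\Lambda+V$. Both bounds also hold after redirection, by Sections 4.2 and 4.4. By (4) and (9), the first term has expectation $\lesssim\Psi$.

For the second term, fix a unit $u$ of item $i$. An admissible window has $W^+\subseteq(\alpha,\theta)$. So the slices of a chunk contribute to the integrand at $u$ an expected amount of at most
$$\frac{2R^2}{\delta}\ \mathrm E\big[(\theta-r(u))\,\mathbf 1\{\alpha<r(u)<\theta\}\big].$$
The hulls of a plan are disjoint and lie in runs. Summed over the chunks of all items $j\ne i$, these expectations are therefore at most
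$$\sum_{t>r(u)}\sum_{j\ne i}\Pr\big(j\text{ is set up throughout }[r(u),t)\big)\le\sum_{t>r(u)}\Pr\big(i\text{ is absent from }[r(u),t)\big)\le\mathrm E\,\omega(u),$$
where $t\le T$ runs over the integers. The first inequality is exactly (1).

Now take a chunk of item $i$ itself. If $u$ precedes the chunk, then $r(u)\le\alpha$ and there is no contribution. If $u$ follows it, then $u$ is not produced before $\theta$, so $\theta-r(u)\le\omega(u)$; and at most one hull contains $r(u)$. If $u$ belongs to the chunk, each slice contributes at most $2w\le V$, and (9) applies. The second term thus has expectation $\lesssim\Psi$.

By (11) and the bound on the number of blocks, the third term has expectation $\lesssim\sum_ig^i\nu^i\le Z$. With (3) and Proposition 5, the selected lots satisfy $\Gamma\lesssim Z+H$. It remains to bound the costs of the schedule.

*Holding costs.* Consider the schedule before the final delay, which adds at most $\Lambda H$. Suppose that $u$ is produced after $t(u)$, and let $W$ be the bin in Proposition 7. It is longer than one bucket, so it is some $W_J$ or the window of a slice that was not redirected. If $r(u)\in W^+$, the waiting time of $u$ is covered by $\Phi(W)$. Otherwise $t(u)-r(u)\ge|W|$, and the waiting time is at most $2(t(u)-r(u))$. Hence the holding cost is at most $\Gamma+\sum_J\Phi(W_J)+\Lambda H$.

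The owner of $J$ contributes at most $2h\mu_Jw_J$ to $\Phi(W_J)$, which is bounded through (10). Any other item is absent from $J$ with probability at least $1/2$. Each of its units with $r(u)\in W_J^+$ thus contributes at most $2h\,\mathrm E\,\omega(u)$. Since the blocks are disjoint, $\sum_J\Phi(W_J)\lesssim\Psi$.

*Start-up costs.* The lots of an item that are not resident begin $\lesssim\nu$ runs. A lot resident in $J$ begins a run only if it is the first of the lots whose windows start in $J$, or if it directly follows one of them that belongs to another item. In a sealed block, that predecessor is the last redirected lot or is counted in $n_J$. In an open block, it is the last early lot or is counted in $n_J$. So the residents of $J$ begin at most $2+n_J$ runs. The start-up cost is therefore $\lesssim Z+\Gamma$.

*Set-up, production and purchase costs.* An item has $\lesssim Y$ lots, of total volume at most $2Y$, so their total size is $\lesssim Y$. It is kept set up through at most $2|J|$ idle shifts for each block $J$ that it owns, and these blocks have total length at most $2Y$. The set-up cost is thus $\lesssim\sum_if^iY^i\le Z$. Production costs at most $2Z$, and the bought units cost at most $Z/\eta$.

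The total cost is at most $\varepsilon^{-O(1)}(Z+H)$, and every step takes time polynomial in $1/\varepsilon$ and the input size. This completes the proof of Theorem 4.

The lead-in can be recovered from the overtime of the first periods.

**Corollary 8** *Fix $k$ and $m$. For the instances of Theorem 4, a schedule with overtime rate $1/m$, no lead-in and cost $O(OPT+H)$ can be computed in polynomial time, the constant depending only on $k$ and $m$. If $h^i\le\min\{p^i,h^i_0\}$ for all $i$, its cost is $O(OPT)$.*

We argue in forward time. Let $A$ be an integer bound on the lead-in of Theorem 4, and put $t_0=m(A+k(m+1))$. Take an optimal solution whose plans satisfy (2). Guess its set-ups in periods $1,\dots,t_0$. For the at most $t_0$ items set up there, also guess the initial stocks and the cumulative supplies up to $t_0$. There are polynomially many possibilities, and we return the cheapest feasible result. If $T\le t_0$, this enumeration solves the problem.

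Otherwise, buy the demands of the other items up to $t_0$. For the guessed items, subtract the stock left at $t_0$ from the earliest later demands. Form a residual instance on periods $t_0-km+1,\dots,T$, with no demand up to $t_0$ and purchase prices $h^i_0+(t_0-km)h^i$. The optimal set-ups in these periods, with the optimal productions after $t_0$, solve it at cost at most $OPT$. Indeed, a truncated run completes its start-up by $t_0$.

Apply Theorem 4 to the residual instance. Up to period $t_0$, its schedule uses at most $A+k(m+1)=t_0/m$ shifts. The first $t_0$ periods contain $t_0+t_0/m$ shifts. Execute the guessed periods in the first $t_0$ of these, and the beginning of the residual schedule in the last ones. All demands are met, and no unit is advanced by more than $t_0$ periods. The cost is at most $OPT+\kappa(m)(OPT+H)+t_0H$, which proves the corollary.

## 6 Final Remarks

For stationary data and start-ups of bounded duration, the single-item hulls and the interval inequalities suffice to bound the cost within a constant factor, given a little overtime, a bounded lead-in and the term $H$. By Proposition 1, the same inequalities on intervals of bounded length do not.

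The polynomial $\kappa$ has a high degree. The theorem is a worst-case statement, and it does not explain gaps as small as those that Vanderbeck observed. We have made no computational tests. There are only $O(nT^2)$ inequalities (1), so they can be separated by enumeration within branch-and-price.

We do not know whether the term $H$ can be removed in general, or whether the factor can be brought arbitrarily close to 1. Arbitrary time-dependent costs, unbounded start-up times and parallel machines also remain open.
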